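# FLAT: Factorial Leveling of Alias Terms for Exactly Minimax Interaction Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax risk of estimating main effects and Banzhaf interactions of $d$ two-state features from $B$ queries. Kim et al. (2025) proved that their CUBE estimator is minimax to first order among nonadaptive, equal-weight balanced contrasts, for power-of-two budgets $B=o(2^d)$. We extend their lower bound to all estimators, including adaptive, nonlinear, and biased ones, and determine when it is attained. For all sufficiently large $d$ and even $B<2^d$, the bound equals the minimax risk if and only if $8\mid B$ and $(d-2)(d-3)<B<2^d-(d-2)(d-3)$. The optimal estimator, FLAT, is unbiased, serves all effects with the same queries, and can be constructed in expected time polynomial in $B$. Below the quadratic threshold, the minimax risk exceeds the bound by $\exp(-\Theta(\frac Bd\log\frac{2d^2}{B}))$ whenever $8\mid B$ and $B\ge d^{1+\delta}$.

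## 1 Introduction

Main effects and interactions summarize how a model responds when its features switch between two states. With $d$ features, each effect is a signed average of $2^d$ model outputs. An explanation method must approximate this average from a budget of $B$ outputs, and we ask for the smallest error that the budget allows.

Kim et al. (2025) approach this question with CUBE, a randomized fractional factorial design. They measure mean squared error relative to the energy of the components that balance does not cancel. For power-of-two budgets $2d<B<2^d$, their main result bounds the minimax risk $\mathfrak R_B$ of nonadaptive, equal-weight, reversal-symmetric balanced contrasts:

$$
\frac{2^d/B-1}{2^{d-1}-1-\binom d2}\le\mathfrak R_B\le\frac{2}{B-6}.\tag{1.1}
$$

The two sides agree to first order when $B\to\infty$ and $B=o(2^d)$, and they coincide at $(d,B)=(5,16)$. This leaves open the exact risk, the other budgets, and the possible gains from regression or adaptive querying.

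Attaining the left side of (1.1) requires a random orthogonal array, without repeated rows, whose exponentially many surviving aliases all have the same mean square. We construct such arrays and call the resulting estimator FLAT, *Factorial Leveling of Alias Terms*. Algebraic blocks first equalize the aliases of bounded order. A translated copy of one block then lets us correct all remaining orders at once.

The paper makes three contributions.

- **A comparison with every estimator.** For all $d\ge4$ and all budgets, adaptivity, nonlinearity, and bias do not lower the minimax risk (Theorem 4.1).
- **The exact minimax risk and its exact threshold.** For large $d$, we identify every budget at which the left side of (1.1) is the unrestricted minimax risk, and FLAT attains it at each of them (Theorem 4.5). This is our main result.
- **Sharp rates at the other budgets.** We determine the exponential order of the excess risk below the threshold (Theorem 4.6). We also obtain the leading constant for every budget $(2+\varepsilon)d\le B<2^d$ (Corollary 4.7).

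## 2 Related Work

### 2.1 Interaction Estimation from Queries

Interactions have been estimated by shared sampling (Fumagalli et al., 2023), regression (Tsai et al., 2023), and corrected surrogate models (Thies et al., 2026). Fumagalli et al. (2026) explain paired sampling through the odd–even decomposition. Among recent design-based methods, Uribarri and Matakos (2026) bound the number of queries needed for exact recovery at bounded interaction order. Zhou et al. (2026) select cyclic designs sequentially under a Gaussian process model. Neither criterion is the randomized minimax risk studied here.

The closest work is Kim et al. (2025). We adopt their risk, their random-sign error identity, and their Parseval calculation. We know of no earlier improvement of (1.1).

### 2.2 Minimax Randomization and Adaptivity

Minimax justifications of randomized designs appear in Li (1983) and Kallus (2021). Owen (1994) analyzes the variance of randomized orthogonal arrays. Our extension to adaptive procedures uses the principle of Wasilkowski and Woźniakowski (1984) that adaptivity does not help under Gaussian priors.

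### 2.3 Factorial Designs, Codes, and Frames

The duality between row distances and squared aliases is due to Delsarte (1973) and underlies generalized minimum aberration (Xu and Wu, 2001). Our necessary condition is one of Delsarte's nonnegativity constraints. The main work of this paper is to show that a distance distribution meeting these constraints is realized by a mixture of actual arrays.

We use several known ingredients. Stacking three Paley matrices is a device from the theory of partial Hadamard matrices (see de Launey and Gordon, 2001). Our lifted blocks use mutually unbiased bases from quadratic forms (Cameron and Seidel, 1973), in a tensor construction similar to that of Fickus and Mayo (2020). Computing a mixture from a separation oracle follows Grötschel et al. (1988) and Carr and Vempala (2002).

## 3 Method

### 3.1 Explanation Target and Risk

Let $d\ge4$, and expand a response $h:\{-1,+1\}^d\to\mathbb R$ as $h=\sum_A\theta_A\phi_A$, where $\phi_A(z)=\prod_{j\in A}z_j$. The Banzhaf interaction of $S$ is $2^{|S|}\theta_S$. Following Kim et al., put

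$$
\mathcal T=\{A\subseteq[d]:|A|\ge4\text{ even}\},\qquad V_S(h)=\sum_{A\in\mathcal T}\theta_{S\triangle A}^2 .
$$

A *procedure* may randomize, choose each of at most $B$ queries from the earlier answers, and return any measurable function of what it has seen. The unrestricted minimax risk is

$$
\mathfrak R^\star_B=\inf_{\text{procedures}}\ \sup_{h:\,V_S(h)>0}\frac{\mathbb E(\widehat\theta_S-\theta_S)^2}{V_S(h)}.
$$

Replacing $h$ by $h\phi_S$ shows that it does not depend on $S$. Throughout, $2\le B<2^d$ and

$$
M=\lfloor B/2\rfloor,\qquad N=2^{d-1},\qquad Q=\binom{d-2}{2},\qquad L_M=\frac{N/M-1}{|\mathcal T|}.
$$

Since $|\mathcal T|=N-1-\binom d2$, the number $L_M$ is the left side of (1.1) for even $B$.

### 3.2 Balanced Designs and Pair Densities

Let $G$ be the group of the $N$ reversal pairs $\{z,-z\}$ under coordinatewise multiplication, with identity $\iota$. Its characters are the $\phi_A$ with $|A|$ even. Write $\langle f\rangle$ for the uniform average over $G$, and $\widehat f(A)=\langle f\phi_A\rangle$. A function is *radial* if it depends only on $\tau(x)=|\sum_jx_j|$. For even $k$, let $K_k=\sum_{|A|=k}\phi_A$. In particular, $K_2=(\tau^2-d)/2$.

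A *design* is a list $D=(x_1,\dots,x_M)$ in $G$. It is *simple* if its points are distinct, and *balanced* if $\sum_a\phi_A(x_a)=0$ whenever $|A|=2$. The *pair density* $\pi$ of a random design is the density of $x_ax_{a'}$ relative to the uniform law, for uniformly chosen indices $a\ne a'$. It determines the *alias spectrum*

$$
\rho(A):=\mathbb E\Big(\frac1M\sum_a\phi_A(x_a)\Big)^2=\frac1M+\Big(1-\frac1M\Big)\widehat\pi(A).\tag{3.1}
$$

A random simple balanced design is *flat* if $\rho(A)=L_M$ for every $A\in\mathcal T$. By Fourier inversion of (3.1), this is equivalent to $\pi=\pi_\star$, where

$$
\pi_\star(\iota)=0,\qquad \pi_\star(x)=\frac{M}{M-1}\Big(1-L_M\big(1+K_2(x)\big)\Big)\quad(x\ne\iota).\tag{3.2}
$$

### 3.3 Randomized Blocks

For a sign vector of length $n$ and sum $t$, let $P_k^n(t)$ be the average product of $k$ distinct entries. A *block* is a sign matrix $Y$ with pairwise orthogonal columns. If it has $n$ columns and rows $Y_a$, its *signature* is

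$$
s_k(Y)=\sum_{a\ne a'}P_k^n(Y_a\cdot Y_{a'}).
$$

To *sample* a block with $n\ge d$, choose $d$ ordered distinct columns uniformly and multiply them by independent uniform signs. The product $x$ of two sampled rows satisfies $\mathbb E\phi_A(x)=P^n_{|A|}(Y_a\cdot Y_{a'})$.

Given a random list of blocks with $M$ rows in total, sample the blocks independently and stack them. The result is balanced, and products of rows from different blocks are uniform. If $\bar s_k$ denotes the expected total signature, then

$$
\rho(A)=\frac1M+\frac{\bar s_{|A|}}{M^2}\qquad(A\in\mathcal T).\tag{3.3}
$$

We also need to enlarge blocks. Let $X$ be an $r\times n$ block, let $q\ge r$ be a power of two, and fix distinct $c_1,\dots,c_r\in\mathbb F_q$. The *lift* $X^{[q]}$ is the $rq^2\times nq^2$ matrix

$$
X^{[q]}_{(a,\alpha,\alpha'),(i,\xi,\xi')}=X_{ai}\,(-1)^{\operatorname{Tr}(c_a\xi\xi'+\alpha\xi+\alpha'\xi')},\qquad \alpha,\alpha',\xi,\xi'\in\mathbb F_q .
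$$

Summing over $\alpha,\alpha'$ and then over $a$ shows that its columns are orthogonal. Distinct rows with the same $a$ are orthogonal. Rows with $a\ne a'$ have inner product $\pm q\,X_a\cdot X_{a'}$, because the sum over $\xi$ vanishes for all but one value of $\xi'$.

### 3.4 Effect Estimation

For weights $w:G\to\mathbb R$, write $w_A=\sum_xw(x)\phi_A(x)$. Let $\mathcal W_M$ consist of the weights supported on at most $M$ points that satisfy $w_\emptyset=1$ and $w_A=0$ for $|A|=2$. Negative weights are allowed. Given a random $w\in\mathcal W_M$ and an independent uniform sign vector $\sigma$, set

$$
\widehat\theta_S=\sum_{x\in G}w(x)\,\frac{(h\phi_S)(\sigma x)+(h\phi_S)(-\sigma x)}2.\tag{3.4}
$$

FLAT uses equal weights on a flat design. For a fixed simple balanced design $D$, let $\pi_D$ be its pair density after a uniform permutation of the features.

**Algorithm 1 (FLAT).**

1. Compute designs $D_i$ and probabilities $p_i$ with $\sum_ip_i\pi_{D_i}=\pi_\star$, as in the proof of Theorem 4.5. This step does not use $h$.
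2. Draw $D_i$ with probability $p_i$, and permute its features uniformly.
3. Draw $\sigma$, and query $h(\sigma x)$ and $h(-\sigma x)$ at every design point $x$.
4. Return (3.4), with weights $1/M$, for every requested $S$.

## 4 Theory

### 4.1 Reduction to Weighted Contrasts

**Theorem 4.1 (Unrestricted lower bound).** *For every $d\ge4$ and $2\le B<2^d$,*

$$
\mathfrak R^\star_B=\min\ \max_{A\in\mathcal T}\mathbb Ew_A^2\ \ge\ L_M,\tag{4.1}
$$

*where the minimum is over finitely supported laws on $\mathcal W_M$, and is infinite if $\mathcal W_M$ is empty. The equality $\mathfrak R_B^\star=L_M$ holds if and only if a flat design of size $M$ exists.*

*Proof.* Expanding (3.4) gives $\widehat\theta_S-\theta_S=\sum_{A\in\mathcal T}\theta_{S\triangle A}w_A\phi_A(\sigma)$. The estimator is therefore unbiased, and

$$
\mathbb E(\widehat\theta_S-\theta_S)^2=\sum_{A\in\mathcal T}\theta_{S\triangle A}^2\,\mathbb Ew_A^2.\tag{4.2}
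$$

Hence $\mathfrak R^\star_B\le R_0$, where $R_0$ is the infimum of $\max_A\mathbb Ew_A^2$.

If finite, this infimum is attained. By Carathéodory's theorem, take a minimizing sequence of laws with $|\mathcal T|+1$ atoms, and pass to a subsequence on which their probabilities converge. Atoms with positive limiting probability are bounded, so they converge along a further subsequence in the closed set $\mathcal W_M$. Discarding the other atoms removes only nonnegative terms.

Separating the convex hull of the vectors $(w_A^2)_{A\in\mathcal T}$ from $\{u:\max_Au_A<R_0\}$ gives a probability vector $\lambda$ such that

$$
\sum_{A\in\mathcal T}\lambda_Aw_A^2\ge R_0\qquad(w\in\mathcal W_M).\tag{4.3}
$$

If $\mathcal W_M$ is empty, choose any probability vector $\lambda$.

Suppose a procedure has finite risk $R$ for $S=\emptyset$. Give the $\theta_A$ independent centered Gaussian laws, with variances $\lambda_A+\epsilon$ on $\mathcal T$ and $s$ elsewhere. Its Bayes risk is at most $R(1+\epsilon|\mathcal T|)$.

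Fix the internal randomness of the procedure. The event that it makes a given query sequence is determined by the responses on that sequence. Its Bayes risk is thus at least the smallest conditional variance of $\theta_\emptyset$ given at most $B$ responses. Gaussian conditional means are linear, so some weights $v$ on at most $B$ points of the cube satisfy

$$
s(1-v_\emptyset)^2+s\sum_{A\notin\mathcal T\cup\{\emptyset\}}v_A^2+\sum_{A\in\mathcal T}(\lambda_A+\epsilon)v_A^2\le R(1+\epsilon|\mathcal T|).
$$

These weights stay bounded as $s\to\infty$. A limit point has $v_\emptyset=1$, and its odd and second-order coefficients vanish. It is reversal-symmetric, so it defines an element of $\mathcal W_M$. Applying (4.3) and letting $\epsilon\to0$ gives $R\ge R_0$.

Finally, Parseval's identity and the Cauchy–Schwarz inequality give

$$
\sum_{A\in\mathcal T}w_A^2=N\sum_xw(x)^2-1\ge\frac NM-1=|\mathcal T|L_M.\tag{4.4}
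$$

Equality holds exactly when $w$ is uniform on $M$ distinct points. Since the minimum in (4.1) is attained, the last assertion follows. ∎

### 4.2 Calibration of Low-Order Aliases

Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard normal law. Appendix A.1 proves the following standard estimates.

**Lemma 4.2.** *Consider a sign vector of length $n$ and sum $t$, where $|t|\le\beta\sqrt n$ and $\beta\ge1$.*

1. *For $1\le k\le n$, we have $\binom nk|P_k^n(t)|\le(e^3\beta^2n/k)^{k/2}$ and $|P_k^n(t)|\le(e^3\beta^2k/n)^{k/2}$.*
2. *If $k$ is fixed, $n\to\infty$, and $t/\sqrt n\to u$, then $n^{k/2}P_k^n(t)\to\mathrm{He}_k(u)$.*
3. *An ordered sample of $d$ entries, drawn without replacement, equals any given vector with probability at most $e^{\beta^2}\sqrt{2n}\,2^{-d}$.*

**Proposition 4.3 (Calibrated blocks).** *For every even $\ell\ge4$ there is a constant $C_\ell$ with the following property. For each multiple of four $M\ge C_\ell$, there is a random list of blocks with $M$ rows in total such that:*

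1. *each block has $n\in[M/C_\ell,M]$ columns, and its distinct rows have inner products at most $C_\ell\sqrt n$ in absolute value;*
2. *the first two blocks are Sylvester–Hadamard matrices of order $m$, the power of two in $(M/8,M/4]$;*
3. *$\bar s_4=\bar s_6=\dots=\bar s_\ell=0$.*

*Proof.* **Signatures of both signs.** For a fixed $r\times n$ block $X$ and even $k$, Lemma 4.2(2) gives, as $q\to\infty$,

$$
q^{k-4}s_k(X^{[q]})\to v_k(X):=n^{-k/2}\Big[r\,\mathrm{He}_k(0)+\sum_{a\ne a'}\mathrm{He}_k\Big(\frac{X_a\cdot X_{a'}}{\sqrt n}\Big)\Big].
$$

For each even $k\ge4$, the bracket takes both signs. If $X$ is a Sylvester matrix with every row listed twice, the bracket equals $2n\,\mathrm{He}_k(\sqrt n)+O(n^2)$. This is positive for large $n$.

For the opposite sign, let $n+1$ be a power of two. The dual BCH construction gives a sign matrix with $n$ columns and $r=(n+1)^{k/2}$ rows in which any $k$ entries of a uniform row are independent uniform signs (Alon et al., 1986). For each $a$, convergence of binomial moments gives

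$$
\sum_{a'}\mathrm{He}_k(X_a\cdot X_{a'}/\sqrt n)=o(r).
$$

The term $a'=a$ equals $\mathrm{He}_k(\sqrt n)=(1+o(1))r$. Hence the bracket is $-(1+o(1))r^2$.

**Positive spanning.** For blocks $X$ and integers $j\ge0$, consider the vectors

$$
u(X,j)=\big(2^{j(4-k)}v_k(X)\big)_{k=4,6,\dots,\ell}.
$$

Given $\lambda\ne0$, let $k$ be the smallest index with $\lambda_k\ne0$, and choose $X$ with $\lambda_kv_k(X)>0$. Then $\lambda\cdot u(X,j)>0$ for large $j$. By compactness of the unit sphere, finitely many pairs $(X_i,j_i)$ serve all $\lambda$. If $X_i$ has $r_i$ rows, the convex hull of the vectors $u(X_i,j_i)/(r_i4^{j_i})$ therefore contains a ball about zero.

Let $W$ be a common multiple of $4$ and all $r_i4^{j_i}$. Define *bundle $i$* to consist of $W/(r_i4^{j_i})$ copies of $X_i^{[2^{j_i}q]}$. Every bundle has $Wq^2$ rows. Its rescaled total signature $(q^{k-4}s_k)_k$ tends to $Wu(X_i,j_i)/(r_i4^{j_i})$. Thus, for any prescribed $\Gamma$, we can fix $W$ so that for all large $q$ the convex hull of these rescaled signatures contains the ball of radius $\Gamma$ about zero.

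**Filling the budget.** Let $q$ be the largest power of two with $Wq^2\le M/4$. The remainder $M'=M-2m-Wq^2\ge M/4$ is a multiple of four, so $M'/2-3$ is odd.

Every sufficiently large odd integer $n$ is a sum of three primes, each within $n^{2/3}$ of $n/3$ (Matomäki et al., 2017). Also, a Hadamard matrix of order $2(p+1)$ exists for every odd prime $p$ (Paley, 1933). Hence $M'$ is the sum of three Hadamard orders, each at least $M/13$.

Use these three matrices and the two Sylvester matrices. Each has order $n\ge q^2$, so Lemma 4.2(1) gives

$$
q^{k-4}|s_k|\le(e^3k)^{k/2}(q^2/n)^{k/2-2}\le(e^3k)^{k/2}.
$$

Their total rescaled signature has norm at most a constant $\Gamma$ that depends on $\ell$ but not on $W$. One random bundle, drawn with suitable probabilities, cancels it in expectation. This proves (3). Property (1) holds because $q^2>M/(16W)$ and only finitely many blocks $X_i$ are lifted. ∎

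### 4.3 Exact Realization of Pair Densities

Call a radial function $\pi$ *admissible* if $\pi(\iota)=0$, $\langle\pi\rangle=1$, and $\widehat\pi(A)=-1/(M-1)$ for $|A|=2$. By (3.1), $\pi_\star$ and every $\pi_D$ are admissible.

Fix an admissible target $\pi$. We say that a simple balanced design $D$ *answers* a radial function $f$ if

$$
\mathcal E_f(D):=\sum_{a\ne a'}f(x_ax_{a'})\le M(M-1)\langle f\pi\rangle.\tag{4.5}
$$

This inequality says that $\langle f\pi_D\rangle\le\langle f\pi\rangle$. There are finitely many designs, so the separating hyperplane theorem shows that $\pi$ is a mixture of the $\pi_D$ whenever every $f$ has an answer. By admissibility, adding multiples of $1$, $K_2$, or $\mathbf 1_{\{\iota\}}$ to $f$ does not affect (4.5).

Put $\kappa=\lceil\log d\rceil$ and $\Omega=\{x:\tau(x)\le\kappa\sqrt d\}$. For large $d$ we have $\iota\notin\Omega$. Hoeffding's inequality gives $\langle\mathbf 1_{\Omega^c}\rangle\le2e^{-\kappa^2/2}$, which decays faster than every power of $d$.

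**Theorem 4.4 (Realization).** *Fix $\delta>0$. Let $d$ be sufficiently large, $4\mid M$, and $d^{1+\delta}\le M\le d^6$. Every admissible $\pi:G\to[0,3]$ with $|\pi-\pi_\star|\le M^{-2}$ on $\Omega$ is the pair density of a random simple balanced design of size $M$.*

*Proof.* We answer an arbitrary radial $f$. Implied constants depend only on $\delta$.

**Normalization.** Subtract multiples of $1$ and $K_2$ so that $f_0=f\mathbf 1_\Omega$ is orthogonal to both, and set $f(\iota)=0$. Let $\nu=\langle|f_0|\rangle$. Define $\omega=1$ on $\Omega$ and $\omega=d^{-2}$ elsewhere. Choose $y\ne\iota$ maximizing $-f(y)\omega(y)$, and put $b=-f(y)$. Since $\langle f_0\rangle=0$, we have $b\ge0$ and

$$
f\ge-d^2b,\qquad f_0\ge-b\,\omega(y),\qquad \nu\le2b\,\omega(y).\tag{4.6}
$$

On $\Omega$, the function $\pi_\star$ is a combination of $1$ and $K_2$, so $\langle f_0\pi_\star\rangle=0$. Consequently,

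$$
M(M-1)\langle f\pi\rangle\ge-\nu-3M^2d^2b\,\langle\mathbf 1_{\Omega^c}\rangle\ge-3b.\tag{4.7}
$$

**A translated block.** Fix an even $\ell\ge\max\{4,48/\delta\}$ and sample the list from Proposition 4.3. Replace the second sampled block by $y$ times the first. The design remains balanced.

The $2m$ ordered pairs formed by a row of the first block and its translate have product $y$. Call all other ordered pairs of distinct indices *ordinary*. Let $Z$ be the sum of $f_0$ over the products of ordinary pairs.

Expand $f_0=\sum_k\binom dk^{-1}\langle f_0K_k\rangle K_k$, where $k$ runs over the even integers in $[4,d]$. Pairs from independently sampled blocks contribute zero to $\mathbb EZ$. Pairs within blocks, and ordinary pairs between the first two blocks, give

$$
\mathbb EZ=\sum_k\bar s_k\langle f_0K_k\rangle+2m(m-1)\sum_kP_k^m(0)\langle f_0K_k\rangle P_k^d(\tau(y)).\tag{4.8}
$$

Lemma 4.2(1) gives $|\langle f_0K_k\rangle|\le\nu(e^3\kappa^2d/k)^{k/2}$. Applying it again, for the inner product $t$ of two distinct rows of any block, yields

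$$
|P_k^n(t)\langle f_0K_k\rangle|\le\nu\eta^{k/2},\qquad \eta=\frac{Cd\kappa^2}{M}\le d^{-\delta/2}.
$$

In either sum of (4.8), the terms with $k>\ell$ contribute at most $2M^2\nu\eta^{\ell/2+1}\le\nu$ in absolute value. The remaining terms of the first sum vanish by calibration. The remaining terms of the second contribute

$$
O(d^2\kappa^4)\,\nu\max_{4\le k\le\ell}|P_k^d(\tau(y))|.
$$

If $y\in\Omega$, the maximum is $O(\kappa^4/d^2)$ by Lemma 4.2(1). If $y\notin\Omega$, it is at most one, and $\nu\le2b/d^2$ by (4.6). In both cases,

$$
|\mathbb EZ|=O(\kappa^8b).
$$

**Selecting an outcome.** If $b=0$, then $f_0=0$ and $Z=0$. Otherwise, Markov's inequality for $Z+M^2b\ge0$ gives

$$
\Pr(Z>mb)\le\frac{M^2+O(\kappa^8)}{M^2+m}\le1-\frac1{10M}.
$$

Each ordinary product is uniform, a within-block product, or $y$ times a within-block product. By Lemma 4.2(3), its density is $O(\sqrt M)$. The probability that some ordinary product lies outside $\Omega$ is therefore $O(M^{5/2}e^{-\kappa^2/2})=o(1/M)$.

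With probability at least $1/(20M)$, all ordinary products thus lie in $\Omega$ and $Z\le mb$. On this event no product equals $\iota$, so the design is simple. Moreover,

$$
\mathcal E_f(D)=Z-2mb\le-mb\le-3b.
$$

By (4.7), this design answers $f$. ∎

### 4.4 Exact Minimax Risk

**Theorem 4.5 (Exact risk and exact threshold).** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and $2\le B<2^d$, with $M=\lfloor B/2\rfloor$,*

$$
\mathfrak R^\star_B=\frac{2^{d-1}/M-1}{2^{d-1}-1-\binom d2}
\quad\Longleftrightarrow\quad
4\mid M\ \text{ and }\ \binom{d-2}2<M<2^{d-1}-\binom{d-2}2 .
$$

*The conditions are necessary for every $d\ge4$. When $d\ge d_0$ and they hold, FLAT can be constructed in expected time polynomial in $B$. It is unbiased, and*

$$
\mathbb E(\widehat\theta_S-\theta_S)^2=L_M\,V_S(h)\qquad\text{for every }h\text{ and every }S.
$$

*Proof.* By Theorem 4.1 and (4.2), it suffices to decide when flat designs exist and to construct them.

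**Necessity.** Three pairwise orthogonal sign columns force $4\mid M$. Off the identity, $1+K_2$ has maximum $Q$, attained at $\tau=d-2$. Since $\binom d2-Q=2d-3$, formula (3.2) gives

$$
\pi_\star\ge0\iff L_MQ\le1\iff M\ge\frac{QN}{N-2d+2}.\tag{4.9}
$$

A flat design therefore requires $M>Q$.

Taking complements in $G$ negates every nontrivial character sum. Also, $M^2L_M=M(N-M)/|\mathcal T|$ is unchanged when $M$ is replaced by $N-M$. The complement of a flat design is thus flat, and $N-M>Q$ follows.

**Sufficiency.** For large $d$, the last expression in (4.9) is below $Q+1$. If $M>Q$, then $\pi_\star\ge0$, and $K_2\ge-d/2$ gives $\pi_\star\le3$. Theorem 4.4, with $\delta=1/2$ and $\pi=\pi_\star$, covers $Q<M\le d^6$. Lemma A.1 in Appendix A.2 covers $d^6<M\le N/2$ by adjoining cosets of a subgroup to a smaller flat design. Complements cover the rest.

**Construction.** We may assume $M\le N/2$. Consider the following inequalities in the radial function $f$, one for each simple balanced design $D$:

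$$
\langle f(\pi_D-\pi_\star)\rangle\ge1.
$$

They have at most $d$ variables and encoding length polynomial in $d$. An answer to $f$ is an inequality that $f$ violates. The proofs of Theorem 4.4 and Lemma A.1 produce an answer with probability at least $M^{-2}$ per trial, and each trial can be checked in exact arithmetic. The trials of Lemma A.1 use a flat design of size at most $d^6$, which we compute first.

Given such a separation oracle, the ellipsoid method finds an infeasible subsystem after polynomially many calls (Grötschel et al., 1988, Chapter 6). By Farkas' lemma, $\pi_\star$ is a convex combination of the corresponding $\pi_D$. A linear program of polynomial size finds its coefficients. ∎

FLAT belongs to the restricted class of Kim et al. For even budgets satisfying these conditions, the theorem therefore also determines the quantity $\mathfrak R_B$ in (1.1).

### 4.5 The Remaining Budgets

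Write $\gamma=\mathfrak R^\star_B-L_M$ for the excess risk. The next two results are proved in Appendices A.3 and A.4.

**Theorem 4.6 (Excess below the threshold).** *There are absolute constants $c,C>0$ for which the following statements hold.*

1. *For large $d$ and $d\le M\le Q$,*
$$\gamma\ge\exp\Big(-C\,\frac Md\log\frac{d^2}M\Big).$$
2. *For fixed $\delta>0$, large $d$, $4\mid M$, and $d^{1+\delta}\le M\le Q$,*
$$\gamma\le\exp\Big(-c\,\frac Md\log\frac{d^2}M\Big).$$
3. *For every integer $j\ge1$ there is a constant $C_j'$ such that $\mathfrak R^\star_B\le1/M+C'_jM^{-j}$ whenever $4\mid M$ and $M\ge C_j'd$.*

For multiples of four $M\le Q$, parts (1) and (3) show that the excess decays faster than every power of $d$ if and only if $B/d\to\infty$.

**Corollary 4.7 (Leading constant).** *If $B<2d$, then $\mathfrak R_B^\star=\infty$. For each $\varepsilon>0$, uniformly over $(2+\varepsilon)d\le B<2^d$,*

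$$
\mathfrak R^\star_B=(1+o(1))\Big(\frac1M-\frac1N\Big)\qquad(d\to\infty).
$$

The first assertion is a form of the classical run-size bound for resolution IV designs (Webb, 1968; see also Uribarri and Matakos, 2026).

## 5 Discussion

### 5.1 Comparison with CUBE

CUBE has risk $1/(M-3)$. In the range of Theorem 4.5, this exceeds the optimum by at least $(3-o(1))/M^2$. The gain from FLAT is of lower order when $B=o(2^d)$, and it approaches a factor of two at $B=2^{d-1}$. FLAT also accepts every multiple of eight in this range, whereas rounding a budget down to a power of two can nearly double the risk. These comparisons concern worst cases, and CUBE can be slightly better on a particular response.

### 5.2 Joint Fitting and Adaptive Queries

Kim et al. observe that regression can outperform balanced contrasts on particular models, and their lower bound does not cover it. Theorem 4.5 shows that, at the stated budgets, no such method improves on FLAT's guarantee. Even the freedom to design the queries for a single interaction gives no advantage over one design shared by all of them.

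### 5.3 Limitations and Future Work

Our results are theoretical. We have not computed $d_0$, and the polynomial-time construction is not tuned for practice. Outside the conditions of Theorem 4.5, we bound the risk without determining it exactly. We also do not know whether Theorem 4.6(2) extends down to $M\ge Cd$. A natural next problem is the analogous threshold for designs that cancel aliases of order four or higher.

## 6 Conclusion

For sufficiently many features, the Parseval bound is the exact minimax risk over all query procedures precisely when the number of reversal pairs is divisible by four and lies more than $\binom{d-2}{2}$ from both ends of its range. FLAT attains this risk for all effects simultaneously. Below the threshold, a strictly positive excess is unavoidable, and we determine its exponential order for multiples of eight above $d^{1+\delta}$.

## A Proofs

### A.1 Sampling Estimates

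Let $\mu_n(t)$ be the probability that $n$ independent uniform signs sum to $t$. For attainable $t$,

$$
\frac{e^{-t^2/n}}{\sqrt{2n}}\le\mu_n(t)\le e^{-t^2/(2n)}.\tag{A.1}
$$

The upper bound follows from Hoeffding's inequality. The lower bound follows from $\binom nk\ge e^{nH(k/n)}/\sqrt{2n}$ (MacWilliams and Sloane, 1977, Chapter 10) and $\log2-H((1+u)/2)\le u^2$. Here $H$ is binary entropy in natural units.

*Proof of Lemma 4.2.* We have

$$
\sum_k\binom nkP_k^n(t)\zeta^k=(1+\zeta)^{(n+t)/2}(1-\zeta)^{(n-t)/2}.
$$

Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, the right side has modulus at most $\exp(|t||\zeta|+n|\zeta|^2/2)$. On the circle $|\zeta|=\sqrt{k/n}/\beta$, this is at most $e^{3k/2}$. Cauchy's estimate and $\binom nk\ge(n/k)^k$ give (1).

After $\zeta$ is replaced by $\zeta/\sqrt n$, the generating function converges locally uniformly to $e^{u\zeta-\zeta^2/2}$. This gives (2).

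The sample in (3) has the law of the first $d$ of $n$ independent signs conditioned on having sum $t$. Each outcome has probability at most $2^{-d}/\mu_n(t)$, and (A.1) completes the proof. ∎

### A.2 Extension to Large Budgets

**Lemma A.1.** *Let $d$ be large, $4\mid M$, and $d^6<M\le N/2$. For the target $\pi_\star$, every radial $f$ has an answer. Hence a flat design of size $M$ exists.*

*Proof.* Project $f$ orthogonally away from $1$, $K_2$, and $\mathbf 1_{\{\iota\}}$. Then $f(\iota)=0$, and $\langle f\pi_\star\rangle=0$ for the flat density of every size. We need a simple balanced design with $\mathcal E_f(D)\le0$.

Let $y\ne\iota$ minimize $f$, and put $b=-f(y)$. Then $f\ge-b$ and $\langle|f|\rangle\le2b$. If $b=0$, then $f=0$ and the applications of Markov's inequality below are unnecessary.

**A subgroup with negative sum.** Let $m\in[d^5,2d^5)$ be a power of two. Choose $d$ distinct columns of the Sylvester matrix of order $m$ uniformly, without changing signs. Its rows define a homomorphism $v\mapsto g_v$ from $\mathbb F_2^{\log_2m}$ to $G$. Put

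$$
Z=\sum_{v\ne0}\big(f(g_v)+f(yg_v)\big).
$$

Since $|\widehat f(A)|\le2b$, Lemma 4.2(1) gives

$$
|\mathbb EZ|\le4mb\sum_{k\ge4}\binom dk|P_k^m(0)|\le4mb\sum_{k\ge4}\Big(\frac{e^5d^2}{km}\Big)^{k/2}=O(b/d).
$$

Markov's inequality for $Z+2mb\ge0$ shows that $Z\le b/2$ with probability at least $1/(5m)$. By Lemma 4.2(3), the probability that $g_v\in\{\iota,y\}$ for some $v\ne0$ is $O(m^{3/2}/N)$.

An expected $O(m)$ trials therefore produce a balanced subgroup $H=\{g_v,yg_v\}_v$ of order $2m$ with $\sum_{x\in H}f(x)\le-b/2$. Fix this subgroup.

**Adjoining cosets.** Write $M=M_0+2mJ$ with $2m\le M_0<4m$. Then $J\ge1$, $4\mid M_0$, and $Q<M_0\le d^6$. Draw a flat design $R$ of size $M_0$, which exists by Theorem 4.4.

Let $U=RH$, and let $n'$ count the cosets of $H$ outside $U$. Choose $J$ of these uniformly without replacement and adjoin them to $R$. Since $n'\ge N/(2m)-4m$ and $J\le N/(4m)$, this is possible and $(J-1)/(n'-1)\le2/3$. The resulting design $D$ is simple and balanced.

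For subsets of $G$, put $F(X,X')=\sum_{x\in X,\,x'\in X'}f(xx')$. Then $F(X,G)=0$. Every coset $X$ of $H$ has the same value $F(X,X)=-\Lambda$, where $\Lambda\ge mb$. Thus

$$
\mathbb E[\mathcal E_f(D)\mid R]=F(R,R)+\frac{2J}{n'}F(R,U^c)-J\Lambda+\frac{J(J-1)}{n'(n'-1)}\big(F(U^c,U^c)+n'\Lambda\big).
$$

Flatness gives $\mathbb EF(R,R)=0$. Next, $F(R,U^c)=-F(R,U)\le2mM_0^2b$. Finally, dropping the nonpositive terms $F(X,X)$ gives

$$
F(U^c,U^c)=F(U,U)\le2m\sum_{\substack{x,x'\in R\\x\ne x'}}\ \sum_{g\in H}|f(xx'g)|.
$$

The pair density of $R$ is at most $3$, so the right side has expectation at most $24m^2M_0^2b$. Combining these bounds,

$$
\mathbb E\,\mathcal E_f(D)\le J\Big(-\frac\Lambda3+\frac{d^{O(1)}b}{N}\Big)\le-b.
$$

Since $\mathcal E_f(D)\ge-M^2b$, Markov's inequality gives $\mathcal E_f(D)\le0$ with probability at least $M^{-2}$. ∎

### A.3 Excess Risk Below the Threshold

*Proof of Theorem 4.6(1).* Assume $\gamma<\infty$, and let the random weights $w$ attain (4.1). Put $\Delta=\sum_xw(x)^2-1/M$. Equation (4.4) gives $\mathbb E\Delta\le\gamma$.

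Over an $M$-set containing the support of $w$, we have $\Delta=\sum(w(x)-1/M)^2$. A weight $-u<0$ contributes at least $\max\{4u/M,u^2\}$ to this sum. The total negative mass $a$ therefore satisfies $a\le M\Delta/4$ and $a^2\le M\Delta$.

For an integer $k\ge1$, let $p=(\tau/d)^{2k}$. This function takes values in $[0,1]$, and its Fourier coefficients are nonnegative with sum $p(\iota)=1$. Hence

$$
\sum_A\widehat p(A)w_A^2=\sum_{x,x'}w(x)w(x')p(xx')\ge\frac1M-2a(1+a)\ge\frac1M-3M\Delta.
$$

Put $\psi=(1-1/M)\pi_\star$. Since $\mathbb Ew_A^2\le L_M+\gamma$ on $\mathcal T$, the left side has expectation at most $1/M+\langle p\psi\rangle+\gamma$. It follows that

$$
4M\gamma\ge-\langle p\psi\rangle.\tag{A.2}
$$

Uniformly for $d\le M\le Q$, we have $ML_M\to1$. For large $d$, this gives $\psi\le2$ everywhere, and $\psi\le-1$ when $3\sqrt M\le\tau<d$.

Suppose first that $M\le d^2/64$. By (A.1), the event $6\sqrt M\le\tau\le7\sqrt M$ has probability at least $e^{-51M/d}$. With $k=\lceil40M/d\rceil$,

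$$
-\langle p\psi\rangle\ge\Big(\frac{9M}{d^2}\Big)^k\big(4^ke^{-51M/d}-2\big)\ge\Big(\frac M{d^2}\Big)^k.
$$

Suppose instead that $d^2/64<M\le Q$. At $\tau=d-2$,

$$
-\psi\ge QL_Q-1=\frac{2d-2}{|\mathcal T|}\ge\frac1N.
$$

Take $k=d^2$. Since $\psi(\iota)=0$ and $((d-4)/(d-2))^{2k}\le e^{-4d}$,

$$
-\langle p\psi\rangle\ge(1-2/d)^{2k}\big(N^{-2}-2e^{-4d}\big)\ge e^{-7d}.
$$

In both cases (A.2) proves the claim, because $\log(4M)=O(\frac Md\log\frac{d^2}M)$ throughout the range. ∎

*Proof of Theorem 4.6(2).* We remove the negative tail of $\pi_\star$ while preserving many of its moments. Regard $\pi_\star$ as a function of $t=\sum_jz_j$ on the cube, and let $k=\lfloor M/(200d)\rfloor$. Since $\sqrt M/k\ge200$, there is a multiple of four $g$ with

$$
\frac{\sqrt M}{8k}\le g\le\frac{\sqrt M}{5k}.
$$

In each of the two attainable residue classes of $t$ modulo four, choose $k+1$ nodes in $[0,\sqrt M/4]$ with spacing $g$. For $|t|>\sqrt M$, their Lagrange polynomials $l_i$ satisfy

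$$
\sum_i|l_i(t)|\le\frac{(4|t|/g)^k}{k!}\le\Big(\frac{32e|t|}{\sqrt M}\Big)^k\le e^{5kt^2/M}\le e^{t^2/(40d)}.
$$

For each such $t$, remove the signed mass $\mu_d(t)\pi_\star(t)$. Distribute it over the nodes in the same residue class, with coefficients $l_i(t)$. Symmetrize under $t\mapsto-t$, and call the resulting density $\pi$.

We have $|\pi_\star|\le d^2$. By (A.1), the density at each node changes by at most

$$
d^{O(1)}\exp\Big(-\Big(\frac12-\frac1{40}-\frac1{16}\Big)\frac Md\Big)\le M^{-2}.
$$

On $\{\tau\le\sqrt M\}$, which contains $\Omega$, we have $1/3\le\pi_\star\le2$. Elsewhere $\pi=0$. Thus $0\le\pi\le3$, $\pi(\iota)=0$, and $|\pi-\pi_\star|\le M^{-2}$ on $\Omega$. The difference $u=\pi-\pi_\star$ satisfies

$$
\langle u^2\rangle\le M^{-4}+2d^4e^{-M/(2d)}\le1.
$$

The redistribution preserves the integrals of $P(t)$ and $\phi_{[d]}P(t)$ for all polynomials $P$ of degree at most $k$, because $\phi_{[d]}$ is determined by $t$ modulo four. Symmetrization preserves all even Fourier coefficients. Hence $\widehat u(A)=0$ when $|A|\le k$ or $|A|\ge d-k$. In particular, $\pi$ is admissible.

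For the other sets $A$, radiality and Parseval's identity give

$$
|\widehat u(A)|\le\binom dk^{-1/2}\le\Big(\frac M{d^2}\Big)^{k/2}.
$$

Theorem 4.4 realizes $\pi$. Equations (3.1) and (4.2) then give $\gamma\le(M/d^2)^{k/2}$. ∎

*Proof of Theorem 4.6(3).* Sample the list from Proposition 4.3 with $\ell=2j+2$. By (3.3), $\rho(A)=1/M$ for $A\in\mathcal T$ with $|A|\le\ell$. For $|A|=k>\ell$, Lemma 4.2(1) gives $\rho(A)\le1/M+(C'k/M)^{k/2}$, where $C'$ depends only on $j$. If $M\ge eC'd$, the last term decreases in $k\le d$. It is therefore at most $(C'\ell/M)^{\ell/2}$. ∎

### A.4 The Leading Constant

*Proof of Corollary 4.7.* Every $w\in\mathcal W_M$ satisfies $\sum_xw(x)xx^{\mathsf T}=I_d$, which forces $M\ge d$. Theorem 4.1 gives the first assertion. It also gives the lower bound in the second, since $L_M=(1/M-1/N)N/|\mathcal T|$. We prove the upper bound in three ranges.

If $M\le d^2$, the prime number theorem and Paley's construction give a Hadamard order $n\le M$ with $n\sim M$. In particular, $n\ge d+4$. For even $k$,

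$$
|P_k^n(0)|=\binom{n/2}{k/2}\Big/\binom nk.
$$

As in Kim et al., this sequence is symmetric about $n/2$ and has successive ratios $(k+1)/(n-k-1)$. For $4\le k\le n-4$, it is therefore at most $3/((n-1)(n-3))$. Sampling this block gives risk $1/n+O(n^{-2})$.

If $d^2<M\le N-d^2$, round $M$ down to a multiple of four and apply Theorem 4.5. The rounding changes $L_M$ by a factor $1+o(1)$.

If $r=N-M<d^2$, choose a uniform $r$-subset $X\subset G$ to omit. Put

$$
T=\frac1N\sum_{A\in\mathcal T}\phi_A=\mathbf 1_{\{\iota\}}-\frac{1+K_2}N.
$$

The equations $\sum_{x'\in X}T(xx')c_{x'}=1$ for $x\in X$ have a solution with $c_{x'}=1+O(d^4/N)$, because their matrix differs from the identity by $O(d^2/N)$ in each entry. The weights

$$
w(x)=\frac1N\Big(1-\sum_{x'\in X}c_{x'}T(xx')\Big)
$$

vanish on $X$ and belong to $\mathcal W_M$. For $A\in\mathcal T$, they satisfy $w_A=-N^{-1}\sum_{x\in X}c_x\phi_A(x)$. Since $\mathbb E(\sum_{x\in X}\phi_A(x))^2\le r$, we obtain

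$$
\mathbb Ew_A^2\le(1+o(1))\frac r{N^2}=(1+o(1))\Big(\frac1M-\frac1N\Big).\qquad∎
$$
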